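\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pt}[2]{[#1\,|\,#2]}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cF}{\chi_{\mathrm F}}

\title{Online Non-Monotone DR-Submodular Maximization\\ with Feasible Gradient Queries:\\ Coefficient $4/9$ and the Optimal Threshold}
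\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a learner that faces an adversarial sequence of nonnegative, non-monotone DR-submodular functions, acts in a compact convex down-closed set $\K\subseteq[0,1]^d$, and may ask for gradients only at points of $\K$. The best known approximation coefficient in this model is $0.4013$, due to \citet{ALa}, who asked whether $4/9$ is attainable. We show that it is. Our algorithm plays an explicit function of its state and uses one feasible gradient query and one projection per round. Its expected $4/9$-regret is at most $DB\sqrt T$, where $D$ is the diameter of $\K$ and $B^2$ bounds the second moment of the possibly noisy gradients. The earlier bound has an additional factor that can be of order $\sqrt d$. The coefficient $4/9$ also holds with regret $O(T^{2/3})$ under semi-bandit feedback and $O(T^{4/5})$ under bandit feedback. We then characterize the optimal coefficient for feasible queries as a variational constant $\cF\ge4/9$. Every $\alpha<\cF$ is attained with one feasible query per round and regret $O_\alpha(DB\sqrt T)$, by a sampling rule that is not explicit. Every $\alpha>\cF$ requires exponentially many feasible queries, even offline.
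\end{abstract}

\section{Introduction}\label{sec:intro}
A function on $[0,1]^d$ has diminishing returns (DR) if raising any coordinate never raises any partial derivative. Such functions, called DR-submodular, arise as relaxations of submodular set functions and as objectives in allocation and inference \citep{Bian}. They need not be monotone. We maximize them online over a down-closed convex set $\K$: in each round the learner chooses a point of $\K$, and only then receives information about that round's function.

The known guarantees depend on where the function may be queried. With queries anywhere in the cube, \citet{ALb} obtain the online coefficient $4/9$, \citet{AD} obtain $2\sqrt3-3$, and \citet{Chen} identify the optimal offline coefficient $\chi$. With queries confined to $\K$, \citet{Lu} obtain $1/e$ and \citet{ALa} obtain $0.4013$. To our knowledge the latter is the best coefficient for feasible queries, online or offline. Its regret is $O(DB(1+R)\sqrt T)$, where $D$ is the diameter of $\K$, $B$ bounds the gradients on $\K$, and $R\le\sqrt d$ bounds the norms of feasible points. \citet{ALa} leave open whether feasible queries suffice for $4/9$. We answer this question with an algorithm that makes one feasible query per round and whose actions $p_t$ satisfy
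\begin{equation}\label{eq:intro}
\E\sum_{t=1}^Tf_t(p_t)\ \ge\ \frac49\max_{o\in\K}\sum_{t=1}^Tf_t(o)-DB\sqrt T .
\end{equation}
We also characterize the largest coefficient that feasible queries allow.

\paragraph{Why feasibility is an obstacle.}
A learner with semi-bandit or bandit feedback observes the function only where it plays, so it cannot use a method that queries outside $\K$. The proof of $4/9$ by \citet{ALb} is such a method. It keeps the unknown comparator $o$ between a lower point that starts at $0$ and an upper point that starts at $\one$, and it needs gradients at both. In general no feasible point lies above all candidates for $o$. \citet{ALa} run this argument in the box $[0,x]$ below a feasible point $x$. There it controls the coordinatewise product $x\odot o$ in place of $o$, and the second argument that recovers $o$ lowers the coefficient.

\paragraph{What the analysis needs.}
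As in earlier work, the learner holds a state $x\in\K$, and we seek an inequality $\alpha f(o)-f(p(x))\le\ip{G(f,x)}{o-x}$ in which the action $p(x)$ does not depend on $f$ and the vector $G(f,x)$ does not depend on $o$. Online linear optimization then controls the sum of the right sides \citep{PA24}. The task is to reach $\alpha=4/9$ while $G(f,x)$ uses only gradients in $[0,x]$.

\paragraph{How the coefficient $4/9$ is obtained.}
We follow nine points: four copies of $0$, four copies of $o$, and one point above $o$, whose value is nonnegative. We move all nine to $p(x)$ by steps that do not decrease the sum of their values, up to a term linear in $o-x$. The gradients are taken at known points that lie \emph{between} the moving points, so no query has to dominate $o$. Coordinates with $x_i\le1/2$ are treated first. This stage needs reference points whose remaining coordinates equal $1/3$ on average. We use three reference points, with levels $0$, $a_i$ and $1-a_i\le x_i$ in each remaining coordinate. These unequal levels keep the nine points spread out. The second stage uses the spread to gather four of them at a known feasible point above the other five, and a double-greedy comparison below that point finishes the proof.

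\paragraph{Contributions.} Table~\ref{tab:comparison} places the results among the earlier ones.

\noindent 1. Theorem~\ref{thm:comparison} is a first-order comparison with coefficient $4/9$ that uses gradients only in $[0,x]$. Its points and weights are piecewise rational functions of the state, and every step of its proof can be checked by hand.

\noindent 2. Theorem~\ref{thm:regret} proves \eqref{eq:intro} for exact and for stochastic gradients. Our estimate of $G(f,x)$ is a single gradient with its coordinates multiplied by numbers in $[0,1]$, which removes the factor $1+R$ from the regret.

\noindent 3. The coefficient $4/9$ holds with regret $2DBT^{2/3}$ under semi-bandit feedback, $O(T^{3/4})$ with one feasible value query per round, and $O(T^{4/5})$ under bandit feedback. Offline, $\lceil D^2B^2/\varepsilon^2\rceil$ feasible gradient queries give expected value $\frac49\OPT-\varepsilon$ (Corollaries~\ref{cor:semi}--\ref{cor:offline}).

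\noindent 4. Theorem~\ref{thm:threshold} shows that the optimal coefficient with feasible queries is the same online and offline, and that it equals the constant $\cF$ of Definition~\ref{def:test}. Every smaller coefficient is attained at the rates above. The sampling rules in this theorem come from a separation argument, and we do not evaluate $\cF$ beyond the bounds $4/9\le\cF\le\chi$.

\begin{table}[ht]
\caption{Approximation coefficients by query model. Each online row uses one gradient query per round. In the rows with queries in the cube, $B$ bounds gradients on the cube.}\label{tab:comparison}
\centering\small
\begin{tabular}{llll}
\toprule
Setting and queries & Reference & Coefficient & Regret\\
\midrule
Online, queries in $\K$ & \citet{Lu} & $1/e$ & $O(DB\sqrt T)$\\
 & \citet{ALa} & $0.4013$ & $O(DB(1+R)\sqrt T)$\\
 & Theorem~\ref{thm:regret} & $\mathbf{4/9}$ & $DB\sqrt T$\\
 & Theorem~\ref{thm:threshold} & $\cF-\varepsilon$ (optimal) & $O_\varepsilon(DB\sqrt T)$\\
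\midrule
Online, queries in $[0,1]^d$ & \citet{ALb} & $4/9$ & $O(DB\sqrt{dT})$\\
 & \citet{AD} & $2\sqrt3-3$ & $O(DB\sqrt{dT})$\\
\midrule
Offline, queries in $[0,1]^d$ & \citet{Chen} & $\chi-\varepsilon$ (optimal) & \\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}

\paragraph{Offline approximation and oracle bounds.}
Measured continuous greedy gives $1/e$ over down-closed sets \citep{FNS}, and its refinements reach $0.401$ \citep{BF}. Upper bounds come from the symmetry-gap method of \citet{Von}. The most recent explicit ones are $8/17$ \citep{FK} and $\beta_*\approx0.4704$ \citep{ALb}. \citet{Chen} prove that the optimal coefficient with cube queries is the infimum $\chi$ of a ratio over test functions that satisfy a balance condition. Section~\ref{sec:threshold} adapts their approach to feasible queries and to the online problem. From them we take the duality between comparisons and tests, the hidden partition, and the reduction to finitely many types of coordinates by rounding large coordinates, scaling small ones jointly, and omitting an intermediate range. The slowly varying cutoff in Appendix~\ref{app:repair} is the device of \citet{Von}.

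\paragraph{Online approximation and query feasibility.}
The closest work is that of \citet{ALa}, whose model and list of feedback settings we adopt. The reduction from a first-order comparison to online linear optimization, and its conversions to weaker feedback and to the offline problem, are due to \citet{PA24}. They rest on projected gradient ascent \citep{Zin} and one-point gradient estimates \citep{FKM}. Section~\ref{sec:online} includes short proofs of the forms we need. For monotone objectives, the optimal coefficients with feasible queries are determined by \citet{PA26}.

\paragraph{Double greedy and local search.}
Moving a lower and an upper point toward each other is the idea of double greedy \citep{BFNS}, and parallel versions move many coordinates at once \citep{ENV}. The last move in Proposition~\ref{prop:large} is a simultaneous form of the chain comparison of \citet[Lemma~4.1]{ALb}, applied in a box as in \citet{ALa}. On coordinates with $x_i\le1/2$, our action is the map $x_i/(1+x_i)$ of \citet{ALb}. Using one gradient to control a point above it and a point below it is standard in local search \citep{Bian}, and the level $1/3$ appears in the smooth local search of \citet{FMV}. The new ingredients are the three reference points and the two-stage sequence of moves, which together keep all queries feasible at no cost in the coefficient $4/9$.

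\section{Problem and feedback model}\label{sec:setup}
The set $\K\subseteq[0,1]^d$ is nonempty, compact, convex and down-closed. Thus the box $[0,x]=\{z:0\le z\le x\}$ lies in $\K$ whenever $x$ does. The learner knows a bound $D>0$ on the Euclidean diameter of $\K$ and can compute the Euclidean projection $\Pi_\K$. Inequalities between vectors, the product $\odot$, and scalar formulas applied to vectors are read coordinatewise.

Call a function on a box \emph{admissible} if it is nonnegative, continuously differentiable and DR-submodular, that is,
\begin{equation}\label{eq:dr}
y\le y'\quad\Longrightarrow\quad\nabla f(y)\ge\nabla f(y').
\end{equation}
We use two standard consequences. An admissible $f$ is concave on the segment between two comparable points $y,y'$, so for such points
\begin{equation}\label{eq:concave}
f((1-\theta)y+\theta y')\ge(1-\theta)f(y)\qquad(0\le\theta\le1).
\end{equation}
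Next, if $\Delta^1,\dots,\Delta^n$ are all nonnegative or all nonpositive, and the points below lie in the box, then
\begin{equation}\label{eq:split}
f\Bigl(y+\sum_{k=1}^n\Delta^k\Bigr)+(n-1)f(y)\le\sum_{k=1}^nf(y+\Delta^k).
\end{equation}
Indeed, add the increments one at a time. By \eqref{eq:dr}, the $k$-th one changes $f$ by at most $f(y+\Delta^k)-f(y)$.

An oblivious adversary chooses admissible functions $f_1,\dots,f_T$ on $[0,1]^d$ with $\norm{\nabla f_t}_2\le B$ on $\K$, where $B>0$ is known. In round $t$ the learner plays $p_t\in\K$ and then queries one point $z_t\in\K$. Conditionally on everything that precedes it, the response $\widetilde\nabla f_t(z_t)$ has mean $\nabla f_t(z_t)$ and expected squared norm at most $B^2$. Exact gradients are a special case. Semi-bandit feedback requires the queried point to be the played point. Under zeroth-order feedback a query returns a value, and bandit feedback is a value query at the played point. Performance is measured by
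\[
\Reg_\alpha(T)=\alpha\max_{o\in\K}\sum_{t=1}^Tf_t(o)-\E\sum_{t=1}^Tf_t(p_t).
\]

\section{A feasible first-order comparison with coefficient 4/9}\label{sec:comparison}
Throughout this section, $f$ is admissible on $[0,1]^d$ and $x,o\in[0,1]^d$ are fixed. We construct $p=p(x)\in[0,x]$ and a vector $G(f,x)$, built from gradients in $[0,x]$, such that
\[
4f(0)+4f(o)\le9f(p)+9\ip{G(f,x)}{o-x}.
\]

\subsection{Moving an ordered family of points}
For two points $y,\bar y$ of the cube, let
\[
g(y,\bar y)=\int_0^1\nabla f((1-\tau)y+\tau\bar y)\,d\tau ,
\]
so that $f(\bar y)-f(y)=\ip{g(y,\bar y)}{\bar y-y}$ and $g(y,y)=\nabla f(y)$. The next lemma compares two ordered families of weighted points through a condition on partial sums.

\begin{lemma}\label{lem:move}
Let $y^1\le\dots\le y^n$ and $\bar y^1\le\dots\le\bar y^n$ lie in the cube, let $m_j\ge0$ and $\omega^j\in\R^d$, and put
\[
P_k=\sum_{j=1}^k\bigl(m_j(\bar y^j-y^j)+\omega^j\odot(o-x)\bigr).
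\]
If $P_k\ge0$ for all $k<n$ and $P_n=0$, then
\[
\sum_{j=1}^nm_jf(y^j)\le\sum_{j=1}^nm_jf(\bar y^j)+\sum_{j=1}^n\ip{\omega^j\odot g(y^j,\bar y^j)}{o-x}.
\]
\end{lemma}
\begin{proof}
Write $g^j=g(y^j,\bar y^j)$ and $P_0=0$. For each $\tau$, the points $(1-\tau)y^j+\tau\bar y^j$ increase with $j$, so $g^1\ge\dots\ge g^n$ by \eqref{eq:dr}. The right side of the claim minus its left side is
\[
\sum_{j=1}^n\ip{g^j}{P_j-P_{j-1}}=\sum_{k=1}^{n-1}\ip{g^k-g^{k+1}}{P_k}\ge0.\qedhere
\]
\end{proof}

We call an application of Lemma~\ref{lem:move} a \emph{move}. All points in our moves have the form
\[
\pt uv=u\odot o+v\odot(\one-o),
\]
with $u$ and $v$ determined by $x$. Thus $\pt\one0=o$, $\pt zz=z$, and $\pt uv$ is nondecreasing in $u$ and in $v$. We write $f\pt uv$ for $f(\pt uv)$. Coordinate $i$ of each $P_k$ is an affine function of $o_i$, so it suffices to check the hypothesis at $o_i=0$ and at $o_i=1$. Each move is displayed as a table. Its rows are in increasing order, and its last two columns list these two values of the partial sums. A nonzero $\omega^j$ will occur only on segments that lie in $[0,x]$ and do not depend on $o$.

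\subsection{The action, the reference points and the weights}
Split the coordinates into $S=\{i:x_i\le1/2\}$ and $L=\{i:x_i>1/2\}$. On $L$, put
\[
a=\frac{3}{4(1+x)},\qquad b=1-a=\frac{1+4x}{4(1+x)}.
\]
Define the following vectors coordinate by coordinate, where $x$ stands for $x_i$:
\begin{equation}\label{eq:defs}
\renewcommand{\arraystretch}{2}
\begin{array}{c|cc}
 & i\in S & i\in L\\\hline
p & \dfrac{x}{1+x} & \dfrac{1+4x}{9}\\
\ell & \dfrac{x(1-2x)}{2(1-x^2)} & 0\\
z^1 & p & 0\\
z^2 & p & a\\
z^3 & p & b\\
z^+ & p & 1
\end{array}
\qquad\qquad
\begin{array}{c|cc}
 & i\in S & i\in L\\\hline
w^0 & \dfrac{2(1-2x)}{1-x^2} & 0\\
w^1 & 1/(1-x^2) & 0\\
w^2 & 1/(1-x^2) & a/x\\
w^3 & 1/(1-x^2) & 4a-a/x\\
w^4 & 0 & p/x\\
w^5 & 0 & 4b-p/x
\end{array}
\end{equation}
On $S$ we have $0\le\ell\le p\le x$. On $L$ we have $0\le a\le\frac12\le b\le x$, because $x-b=(4x^2-1)/(4(1+x))$, and also $0\le p\le x$. Hence
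\begin{equation}\label{eq:order}
0\le\ell\le z^1\le z^2\le z^3\le z^+\le\one,\qquad z^3\le x,\qquad 0\le p\le x.
\end{equation}
The comparison vector is
\begin{equation}\label{eq:field}
G(f,x)=\frac19\Bigl(w^0\odot g(0,\ell)+\sum_{k=1}^3w^k\odot\nabla f(z^k)+w^4\odot g(z^1,p)+w^5\odot g(z^3,p)\Bigr).
\end{equation}
For $I\in\{S,L\}$, let $\Lambda_I=9\sum_{i\in I}G_i(f,x)(o_i-x_i)$. The two stages of the proof meet at the quantity
\begin{equation}\label{eq:Phi}
\Phi=\sum_{k=1}^3\bigl(2f\pt{z^k}{z^1}+f\pt{z^+}{z^k}\bigr).
\end{equation}
Every point in \eqref{eq:Phi} agrees with $p$ on $S$.

\subsection{A comparison for the small coordinates}
The first stage brings the coordinates in $S$ to their final values.

\begin{proposition}\label{prop:small}
We have $4f(0)+4f(o)\le\Phi+\Lambda_S$.
\end{proposition}
\begin{proof}
Put $c=z^1+z^2+z^3-2\ell$. On $L$, $c=1$. On $S$, direct substitution gives
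\[
c=\frac{x(2-x)}{1-x^2},\qquad c+4\ell=1-\frac{(1-2x)^2}{1-x^2}.
\]
Together with \eqref{eq:defs} and \eqref{eq:order}, this shows that in every coordinate
\[
\ell\le c\le c+4\ell\le1,\qquad xw^0=4\ell,\qquad w^0=2(1-c).
\]
These relations justify the following move.
\[
\begin{array}{cccc|cc}
m_j & y^j & \bar y^j & \omega^j & o_i=0 & o_i=1\\\hline
4 & 0 & \ell & w^0 & 0 & w^0\\
2 & \pt\one0 & \pt c\ell & 0 & 2\ell & 0\\
2 & \pt\one0 & \pt\one\ell & 0 & 4\ell & 0\\
1 & \pt\one{c+4\ell} & \pt\one c & 0 & 0 & 0
\end{array}
\]
Dropping the nonnegative value $f\pt\one{c+4\ell}$ from the left side, we obtain
\begin{equation}\label{eq:s1}
4f(0)+4f(o)\le4f(\ell)+2f\pt c\ell+2f\pt\one\ell+f\pt\one c+\ip{w^0\odot g(0,\ell)}{o-x}.
\end{equation}

Next, $c-\ell$ is the sum of the three nonnegative vectors $z^k-\ell$. Apply \eqref{eq:split} at $y=\ell$ with increments $(z^k-\ell)\odot o$, and at $y=\pt\one\ell$ with increments $(z^k-\ell)\odot(\one-o)$. This gives
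\begin{equation}\label{eq:s2}
f\pt c\ell+2f(\ell)\le\sum_{k=1}^3f\pt{z^k}\ell,\qquad
f\pt\one c+2f\pt\one\ell\le\sum_{k=1}^3f\pt\one{z^k}.
\end{equation}

Finally, fix $k\in\{1,2,3\}$, and let $w^k_S$ be $w^k$ with its coordinates in $L$ set to zero. In the next move no coordinate in $L$ changes, so the partial sums vanish there. The table lists them on $S$, where $2(p-\ell)=x/(1-x^2)=xw^k$ and $1-p=1/(1+x)=(1-x)w^k$.
\[
\begin{array}{cccc|cc}
m_j & y^j & \bar y^j & \omega^j & o_i=0 & o_i=1\\\hline
2 & \pt{z^k}\ell & \pt{z^k}{z^1} & 0 & 2(p-\ell) & 0\\
0 & z^k & z^k & w^k_S & 0 & 1-p\\
1 & \pt\one{z^k} & \pt{z^+}{z^k} & 0 & 0 & 0
\end{array}
\]
Both families are ordered by \eqref{eq:order}, so
\begin{equation}\label{eq:s3}
2f\pt{z^k}\ell+f\pt\one{z^k}\le2f\pt{z^k}{z^1}+f\pt{z^+}{z^k}+\ip{w^k_S\odot\nabla f(z^k)}{o-x}.
\end{equation}
Add \eqref{eq:s1}, twice the first inequality of \eqref{eq:s2}, the second inequality of \eqref{eq:s2}, and \eqref{eq:s3} for $k=1,2,3$. The linear terms sum to $\Lambda_S$, because $w^0$ vanishes on $L$ and $w^4,w^5$ vanish on $S$.
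\end{proof}

\subsection{A comparison for the large coordinates}
The second stage gathers weight four at the feasible point $z^3$, and then merges all points at $p$.

\begin{proposition}\label{prop:large}
We have $\Phi\le9f(p)+\Lambda_L$.
\end{proposition}
\begin{proof}
If $L$ is empty, then $\Phi=9f(p)$ and $\Lambda_L=0$. Otherwise let $F$ be the admissible function on $[0,1]^L$ obtained from $f$ by fixing the coordinates in $S$ at $p$. For the rest of the proof, all vectors are restricted to $L$. The arguments $0,a,b,p$ of $F$ correspond to the arguments $z^1,z^2,z^3,p$ of $f$. By \eqref{eq:Phi},
\[
\Phi=2F(0)+F\pt\one0+2F\pt a0+F\pt\one a+2F\pt b0+F\pt\one b.
\]
Since $a+b=\one$, \eqref{eq:split} gives $F\pt\one0+F(0)\le F\pt a0+F\pt b0$. Hence
\begin{equation}\label{eq:l0}
\Phi\le F(0)+3F\pt a0+3F\pt b0+F\pt\one a+F\pt\one b.
\end{equation}

Put $u=1-(1-x)w^2$ and $u'=b+(1-x)w^3$. Using $b=1-a$ and $3=4a(1+x)$, we compute
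\begin{align*}
1-u'&=a-\frac{a(1-x)(4x-1)}x=\frac{a(2x-1)^2}{x},\\
4b-3a-u&=3-7a+\frac{a(1-x)}x=\frac{a(2x-1)^2}{x},\\
3b-2a&=3-5a=a(4x-1)=xw^3 .
\end{align*}
In particular $b\le u'\le1$. Also $b\le u\le1$, because $0\le(1-x)/x\le1$. We make three moves for $F$, separated below by horizontal lines.
\[
\begin{array}{cccc|cc}
m_j & y^j & \bar y^j & \omega^j & o_i=0 & o_i=1\\\hline
1 & \pt a0 & a & 0 & a & 0\\
0 & a & a & w^2 & 0 & 1-u\\
1 & \pt\one a & \pt ua & 0 & 0 & 0\\\hline
2 & \pt a0 & \pt b0 & 0 & 0 & 2(b-a)\\
1 & a & \pt ba & 0 & 0 & 3(b-a)\\
1 & \pt ua & \pt ba & 0 & 0 & 4b-3a-u=1-u'\\
1 & \pt\one b & \pt{u'}b & 0 & 0 & 0\\\hline
1 & \pt b0 & b & 0 & b & 0\\
2 & \pt ba & b & 0 & 3b-2a & 0\\
0 & b & b & w^3 & 0 & u'-b\\
1 & \pt{u'}b & b & 0 & 0 & 0
\end{array}
\]
The relations $0\le a\le b\le u\le1$ and $b\le u'\le1$ show that each family is ordered and each listed partial sum is nonnegative. The three moves give
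\begin{align*}
F\pt a0+F\pt\one a&\le F(a)+F\pt ua+\ip{w^2\odot\nabla F(a)}{o-x},\\
2F\pt a0+F(a)+F\pt ua+F\pt\one b&\le2F\pt b0+2F\pt ba+F\pt{u'}b,\\
F\pt b0+2F\pt ba+F\pt{u'}b&\le4F(b)+\ip{w^3\odot\nabla F(b)}{o-x}.
\end{align*}
Adding them to \eqref{eq:l0} yields
\begin{equation}\label{eq:l1}
\Phi\le F(0)+4F\pt b0+4F(b)+\ip{w^2\odot\nabla F(a)+w^3\odot\nabla F(b)}{o-x}.
\end{equation}

The only point in \eqref{eq:l1} that depends on $o$ lies between the known points $0$ and $b$. The last move sends all three to $p$.
\[
\begin{array}{cccc|cc}
m_j & y^j & \bar y^j & \omega^j & o_i=0 & o_i=1\\\hline
1 & 0 & p & w^4 & 0 & p/x\\
4 & \pt b0 & p & 0 & 4p & p/x+4(p-b)\\
4 & b & p & w^5 & 0 & 0
\end{array}
\]
Since $w^4+w^5=4b$, both entries of the last row equal $9p-4b(1+x)$, which is zero. The same identity gives
\[
\frac px+4(p-b)=p\Bigl(\frac1x+4-\frac9{1+x}\Bigr)=\frac{p(2x-1)^2}{x(1+x)}\ge0 .
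\]
Lemma~\ref{lem:move} therefore bounds $F(0)+4F\pt b0+4F(b)$ by $9F(p)$ plus the linear terms with weights $w^4$ and $w^5$. Because $w^0$ and $w^1$ vanish on $L$, these terms and the linear term of \eqref{eq:l1} sum to $\Lambda_L$.
\end{proof}

\subsection{The 4/9 first-order inequality}
The two stages combine into the main inequality.

\begin{theorem}[Feasible first-order comparison]\label{thm:comparison}
Let $p(x)_i=x_i/(1+x_i)$ if $x_i\le1/2$ and $p(x)_i=(1+4x_i)/9$ otherwise. For every admissible $f$ on $[0,1]^d$ and all $x,o\in[0,1]^d$,
\begin{equation}\label{eq:main}
\frac49\bigl(f(o)+f(0)\bigr)-f(p(x))\le\ip{G(f,x)}{o-x}.
\end{equation}
The action $p(x)$ and all points at which \eqref{eq:field} evaluates $\nabla f$ lie in $[0,x]$.
\end{theorem}
\begin{proof}
Add Propositions~\ref{prop:small} and~\ref{prop:large}, use $\Lambda_S+\Lambda_L=9\ip{G(f,x)}{o-x}$, and divide by $9$. By \eqref{eq:order}, the points $0,\ell,z^1,z^2,z^3,p$ lie in the convex set $[0,x]$, and so do the segments between them.
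\end{proof}

\section{The online algorithm and its guarantees}\label{sec:online}
The guarantees of this section use Theorem~\ref{thm:comparison} only through the following property. We name it because Section~\ref{sec:threshold} needs it for other coefficients.

\begin{definition}\label{def:rule}
Let $\alpha\in(0,1]$ and $W>0$. An \emph{$(\alpha,W)$-rule} assigns to each $d$ and each $x\in[0,1]^d$, measurably in $x$, a random triple $(p,z,w)$ with $p,z\in[0,x]$ and $\norm w_\infty\le W$, such that
\begin{equation}\label{eq:rule}
\alpha f(o)-\E f(p)\le\E\ip{w\odot\nabla f(z)}{o-x}
\end{equation}
for every admissible $f$ on $[0,1]^d$ and every $o\in[0,1]^d$.
\end{definition}

\subsection{The one-query estimator and the algorithm}
Number the six terms of \eqref{eq:field} by $j=0,\dots,5$, and assign to each a segment and a constant $\kappa_j$:
\[
\begin{array}{c|cccccc}
j & 0&1&2&3&4&5\\\hline
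\text{endpoints} & 0,\ \ell & z^1,\ z^1 & z^2,\ z^2 & z^3,\ z^3 & z^1,\ p & z^3,\ p\\
\kappa_j & 2 & 4/3 & 4/3 & 4/3 & 1 & 2
\end{array}
\]
The constants sum to $9$. The next lemma samples one of the six terms.

\begin{lemma}\label{lem:estimator}
Draw $j$ with probability $\kappa_j/9$, draw $z$ uniformly from segment $j$, and put $w=w^j/\kappa_j$. Then $0\le w\le\one$ and $\E[w\odot\nabla f(z)]=G(f,x)$. Consequently $(p(x),z,w)$ is a $(4/9,1)$-rule.
\end{lemma}
\begin{proof}
The formula for the mean follows from \eqref{eq:field}. On $S$, $0\le1-2x\le1-x^2$ gives $0\le w^0\le2$, and $0<1/(1-x^2)\le4/3$. On $L$, $0\le w^2\le1$ because $a\le x$. The weight $w^3=3(4x-1)/(4x(1+x))$ is positive, and it is at most $4/3$ because $16x^2-20x+9>0$. Finally, $w^4\in[5/9,2/3]$ and $4b\in[2,5/2]$, so $0\le w^5\le35/18<2$. Inequality \eqref{eq:rule} follows from \eqref{eq:main} and $f(0)\ge0$.
\end{proof}

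Algorithm~\ref{alg:main} runs projected gradient ascent on this estimate. Besides the query and the projection, a round costs $O(d)$ arithmetic operations.

\begin{algorithm}[ht]
\caption{Coefficient $4/9$ with one feasible gradient query}\label{alg:main}
\DontPrintSemicolon
\KwIn{Projection oracle $\Pi_\K$, horizon $T$, bounds $D,B>0$.}
Set $x_1=0$ and $\eta=D/(B\sqrt T)$.\;
\For{$t=1,\dots,T$}{
Play $p_t=p(x_t)$.\;
Draw $(z_t,w_t)$ at the state $x_t$ as in Lemma~\ref{lem:estimator}, and query $z_t$.\;
$x_{t+1}\gets\Pi_\K\bigl(x_t+\eta\,w_t\odot\widetilde\nabla f_t(z_t)\bigr)$.\;
}
\end{algorithm}

\subsection{Regret bounds}
The following lemma is the reduction of \citet{PA24} with the learner of \citet{Zin}, in the second-moment form used by \citet{ALb}.

\begin{lemma}\label{lem:reduction}
Let $x_1=0$ and $\kappa>0$. In round $t$, draw $(p_t,z_t,w_t)$ from an $(\alpha,W)$-rule at $x_t$. Let $Y_t$ be a random vector that, given the past and this triple, has mean $\nabla f_t(z_t)$ and expected squared norm at most $\kappa^2$. Set $x_{t+1}=\Pi_\K(x_t+\eta\,w_t\odot Y_t)$ with $\eta=D/(W\kappa\sqrt T)$. Then $p_t,z_t\in\K$, and for every $o\in\K$,
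\[
\alpha\sum_{t=1}^Tf_t(o)-\E\sum_{t=1}^Tf_t(p_t)\le WD\kappa\sqrt T .
\]
\end{lemma}
\begin{proof}
Both $p_t$ and $z_t$ lie in $[0,x_t]\subseteq\K$. Projection does not increase the distance to $o$, so
\[
2\eta\ip{w_t\odot Y_t}{o-x_t}\le\norm{x_t-o}_2^2-\norm{x_{t+1}-o}_2^2+\eta^2W^2\norm{Y_t}_2^2 .
\]
Summing and taking expectations gives
\[
\E\sum_{t=1}^T\ip{w_t\odot\nabla f_t(z_t)}{o-x_t}\le\frac{D^2}{2\eta}+\frac{\eta W^2\kappa^2T}2=WD\kappa\sqrt T.
\]
Now apply \eqref{eq:rule} in each round, conditionally on the past.
\end{proof}

\begin{theorem}\label{thm:regret}
For every $T\ge1$ and every oblivious adversary, Algorithm~\ref{alg:main} with exact or stochastic gradients satisfies
\[
\Reg_{4/9}(T)\le DB\sqrt T .
\]
In each round it makes one projection and one gradient query, and the queried point lies in $\K$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:reduction} to the rule of Lemma~\ref{lem:estimator}, with $Y_t=\widetilde\nabla f_t(z_t)$ and $\kappa=B$.
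\end{proof}

Since $z_t$ is feasible, the learner can play it in order to observe it. We state the consequences for a general rule. Lemma~\ref{lem:estimator} supplies the case $\alpha=4/9$, $W=1$.

\begin{corollary}[Semi-bandit feedback]\label{cor:semi}
An $(\alpha,W)$-rule gives a learner with semi-bandit feedback and $\Reg_\alpha(T)\le(1+W)DB\,T^{2/3}$.
\end{corollary}
\begin{proof}
After drawing the triple, toss an independent coin with success probability $\gamma=T^{-1/3}$. On success, play $z_t$ and set $Y_t=\widetilde\nabla f_t(z_t)/\gamma$. Otherwise play $p_t$ and set $Y_t=0$. Lemma~\ref{lem:reduction} applies with $\kappa=B/\sqrt\gamma$. Playing $z_t$ in place of $p_t$ costs at most $DB$, because $f_t$ is $B$-Lipschitz on $\K$. The regret is therefore at most $WDB\sqrt{T/\gamma}+\gamma DBT$.
\end{proof}

For value feedback, delete the coordinates that vanish on all of $\K$, and let $m$ be the number that remain. If $m=0$ there is nothing to learn. Otherwise $\K$ has nonempty interior in $\R^m$, because it is convex and down-closed.

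\begin{corollary}[Zeroth-order and bandit feedback]\label{cor:bandit}
Suppose the learner knows a ball of radius $r>0$ contained in $\K\subseteq\R^m$, and that value responses are conditionally unbiased and bounded in absolute value by a known $B_0>0$. An $(\alpha,W)$-rule gives the following learners, which play and query only points of $\K$.
\begin{enumerate}
\item With one value query per round, $\Reg_\alpha(T)\le D(2B+WmB_0/r)\,T^{3/4}$.
\item With bandit feedback, $\Reg_\alpha(T)\le D(3B+WmB_0/r)\,T^{4/5}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $y_0$ be the center of the ball, and let $U$ and $V$ be uniform on the unit ball and the unit sphere of $\R^m$. For $\theta\in(0,1]$, put $f_t^\theta(y)=\E f_t((1-\theta)y+\theta(y_0+rU))$. This is an average of admissible functions of $y$, so it is admissible. It differs from $f_t$ by at most $\theta DB$ on $\K$. By the divergence theorem, as in \citet{FKM},
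\[
\nabla f^\theta_t(z)=\frac{(1-\theta)m}{\theta r}\,\E\bigl[f_t\bigl((1-\theta)z+\theta(y_0+rV)\bigr)V\bigr].
\]
For $z\in\K$ the point on the right lies in $\K$. One feasible value query thus gives an unbiased estimate of $\nabla f_t^\theta(z_t)$ with norm at most $mB_0/(\theta r)$. Lemma~\ref{lem:reduction}, applied to the functions $f_t^\theta$, bounds the regret by $2\theta DBT+WDmB_0\sqrt T/(\theta r)$. The choice $\theta=T^{-1/4}$ proves part~1.

For part~2, play the value-query point with probability $\gamma$ and rescale the estimate as in Corollary~\ref{cor:semi}. The bound becomes $(2\theta+\gamma)DBT+WDmB_0\sqrt{T/\gamma}/(\theta r)$. Take $\theta=\gamma=T^{-1/5}$.
\end{proof}

\subsection{Offline guarantee}
For a single objective $f$, write $\OPT=\max_{o\in\K}f(o)$.

\begin{corollary}[Offline guarantee]\label{cor:offline}
For every $\varepsilon>0$, an $(\alpha,W)$-rule gives a random point of $\K$ with expected value at least $\alpha\OPT-\varepsilon$, using $N=\lceil(WDB/\varepsilon)^2\rceil$ feasible gradient queries and $N$ projections.
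\end{corollary}
\begin{proof}
Run the learner of Lemma~\ref{lem:reduction} for $N$ rounds with $f_t=f$ and $\kappa=B$, and return a uniformly chosen $p_t$. Its expected value is at least $\alpha\OPT-WDB/\sqrt N$.
\end{proof}

\section{The optimal coefficient with feasible queries}\label{sec:threshold}
This section shows that rules in the sense of Definition~\ref{def:rule} approach the best coefficient of any algorithm with subexponentially many feasible queries. That coefficient is described by functions that cannot distinguish two groups of variables near the feasible part of the diagonal.

\begin{definition}\label{def:test}
A \emph{test} consists of an integer $k\ge1$, a rational vector $q\in(0,1)^k$, a number $\tau>0$, and an admissible function $J(u,v)$ on $[0,1]^k\times[0,1]^k$ with $J(\one,0)>0$, such that, with $\bar u=q\odot u+(\one-q)\odot v$,
\begin{equation}\label{eq:flat}
J(u,v)=J(\bar u,\bar u)\qquad\text{whenever }\bar u\le q\text{ and }\norm{u-v}_\infty\le\tau .
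\end{equation}
Its \emph{ratio} is $\max_{y\in[0,q]}J(y,y)/J(\one,0)$. The constant $\cF$ is the infimum of the ratios of all tests.
\end{definition}

A positive constant function is a test, so $\cF\le1$.

\begin{theorem}[Optimal coefficient]\label{thm:threshold}\leavevmode
\begin{enumerate}
\item For every $\alpha\in(0,\cF)$ there is an $(\alpha,W)$-rule, where $W$ depends only on $\alpha$. Hence one feasible gradient query and one projection per round give $\Reg_\alpha(T)\le WDB\sqrt T$, and Corollaries~\ref{cor:semi}--\ref{cor:offline} apply.
\item For every $\alpha>\cF$ there are constants $c,C>0$ with the following property. For infinitely many $d$, there are a down-closed polytope $\K\subseteq[0,1]^d$ and a finite family of admissible functions with $DB\le C$, such that every randomized algorithm that obtains exact values and gradients at no more than $e^{cd}$ points of $\K$, and returns a point of $\K$, has expected value at most $\alpha\OPT-c$ on some member of the family. In particular, every online learner that makes at most $e^{cd}$ feasible queries in total has $\Reg_\alpha(T)\ge cT$ on some constant sequence.
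\end{enumerate}
\end{theorem}
Theorem~\ref{thm:threshold} is proved in Appendix~\ref{app:threshold}, using a lemma from Appendix~\ref{app:repair}. The rule in part~1 takes one sample from a finite-dimensional distribution that depends only on $\alpha$, and then performs $O_\alpha(d)$ arithmetic operations. We prove that this distribution exists but give no formula for it.

The constant $\chi$ of \citet{Chen} is the infimum of the same ratio over all $k$, all rational $q$, and all positive rational polynomials $J$ with negative Hessian entries that satisfy the balance condition
\begin{equation}\label{eq:balance}
(1-q_j)\,\partial_{u_j}J(y,y)=q_j\,\partial_{v_j}J(y,y)\qquad(1\le j\le k)
\end{equation}
at every $y\in[0,1]^k$. Restricting the queries to $\K$ corresponds to imposing balance only at feasible $y$.

\begin{corollary}\label{cor:interval}
The constant $\cF$ is the infimum of the ratio over all $k$, all rational $q\in(0,1)^k$, and all admissible $J$ with $J(\one,0)>0$ that satisfy \eqref{eq:balance} for $y\in[0,q]$. Moreover, $4/9\le\cF\le\chi$.
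\end{corollary}
\begin{proof}
Differentiating \eqref{eq:flat} shows that every test satisfies \eqref{eq:balance} on $[0,q]$. Conversely, let $J$ satisfy \eqref{eq:balance} there. Apply Lemma~\ref{lem:repair} to $J$, viewed as a function that does not depend on the two additional variables of that lemma. Its imbalance is zero, so its ratio is at least $\cF-4\varepsilon$ for every small $\varepsilon$. This proves the formula and $\cF\le\chi$. If $\cF<4/9$, then Theorem~\ref{thm:regret} and part~2 of Theorem~\ref{thm:threshold} give $cT\le C\sqrt T$ for arbitrarily large $T$, which is false.
\end{proof}

\section{Conclusion}
One feasible gradient query per round suffices for the coefficient $4/9$ in online non-monotone DR-submodular maximization over down-closed convex sets, with regret at most $DB\sqrt T$. This answers the question of \citet{ALa} and improves their coefficient under gradient, semi-bandit, zeroth-order and bandit feedback, as well as offline. The optimal coefficient in these settings is the constant $\cF$, which lies between $4/9$ and $\chi\le\beta_*\approx0.4704$. We have not determined its numerical value, and in particular we have not shown that it is strictly larger than $4/9$.

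\section*{AI use statement}
The results and the text of this paper were produced by a generative AI system. No proof relies on machine computation.

\appendix

\section{An auxiliary lemma for the proof of Theorem~\ref{thm:threshold}}\label{app:repair}
This appendix shows that a nearly balanced function can be turned into a test. It does not use the notation of Section~\ref{sec:comparison}. Fix $\varepsilon\in(0,1/5]$, $\delta\in(0,1/3]$ and a rational $q\in[\delta,1)^k$. Put
\[
M=3+\frac3{\varepsilon\delta},\qquad\Omega=[0,1]^k\times[0,1]^k\times[0,1]\times[0,M+1],\qquad Q=[0,q]\times[0,1].
\]
Points of $\Omega$ are written $X=(u,v,a,s)$, and $X^*=(\one,0,1,0)$. The additional variables $a$ and $s$ will represent the comparator and the state on coordinates where the state is very small. Define the linear maps
\[
\iota(y,s)=(y,y,0,s),\qquad\pi X=(q\odot u+(\one-q)\odot v,\ a+s),\qquad\nu X=(u-v,\ a).
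\]
Let $h_j=(1-q_j)e_{u_j}-q_je_{v_j}$ for $j\le k$ and $h_{k+1}=e_a-e_s$, where each $e$ is a coordinate vector. Then $\pi\iota$ is the identity, $\nu\iota=0$, $\pi h_j=0$, $\nu h_j=e_j$, and
\begin{equation}\label{eq:decomp}
X=\iota\pi X+\sum_{j=1}^{k+1}(\nu X)_jh_j .
\end{equation}
The \emph{imbalance} of a function $J$ at $z\in Q$ is the vector $\beta_J(z)\in\R^{k+1}$ with entries $\ip{\nabla J(\iota z)}{h_j}$.

\begin{lemma}\label{lem:repair}
There is $W>0$, depending only on $\varepsilon$, $\delta$ and $q$, such that every admissible $J$ on $\Omega$ satisfies
\begin{equation}\label{eq:repair}
(\cF-4\varepsilon)J(X^*)\le\max_{z\in Q}J(\iota z)+W\max_{z\in Q}\norm{\beta_J(z)}_1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Xi$ have a smooth density supported in the interior of $\Omega$. The functions $X\mapsto\E J((1-\theta)X+\theta\Xi)$ are smooth and admissible, and they converge to $J$ in $C^1$ as $\theta\downarrow0$. Both sides of \eqref{eq:repair} are continuous in that norm, so we may assume that $J$ is smooth. The claim is trivial if $J(X^*)=0$, so we scale to $J(X^*)=1$. Let $\rho=\max_{z\in Q}J(\iota z)$. Since $\cF\le1$, we may also assume $\rho\le1$ and $\norm{\beta_J}_1\le1/W$ on $Q$. Below, $C$ denotes constants that depend only on $\varepsilon$, $\delta$ and $q$.

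\emph{Step 1: removing the imbalance.} Let $\xi$ have a fixed smooth density supported in the interior of $\varepsilon Q$, and put
\[
J_1(X)=\E J((1-\varepsilon)X+\iota\xi).
\]
This function is smooth and admissible on $\Omega$. Since $Q$ is convex, $J_1\circ\iota\le\rho$ on $Q$. The point $(1-\varepsilon)X^*+\iota\xi$ is reached from $X^*$ by first lowering the variables $u,a$ and then raising the variables $v,s$, each by at most an $\varepsilon$ fraction of its range. Two applications of \eqref{eq:concave} give $J_1(X^*)\ge(1-\varepsilon)^2$.

Extend $\beta_J$ by zero outside $Q$, and define $\gamma(z)=(1-\varepsilon)\E\beta_J((1-\varepsilon)z+\xi)$ for $z\in\R^{k+1}$. Then $\gamma=\beta_{J_1}$ on $Q$. Derivatives of this convolution can be placed on the density of $\xi$. Hence $\gamma$ is smooth, and its derivatives of order at most two are bounded by $C/W$. Put
\[
J_2(X)=J_1(X)-\ip{\nu X}{\gamma(\pi X)}.
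\]
Then $\beta_{J_2}=0$ on $Q$, $|J_2-J_1|\le C/W$, and every Hessian entry of $J_2$ is at most $C/W$.

\emph{Step 2: flattening near $\iota Q$.} Let $\Omega'$ be the part of $\Omega$ with $s\le M$. The function $J_0=J_1\circ\iota\circ\pi$ is defined on $\Omega'$, and it is admissible because $\iota\pi$ has nonnegative entries. The difference $H=J_2-J_0$ vanishes on $\iota Q$, and so do its derivatives along the range of $\iota$ and along each $h_j$. By \eqref{eq:decomp}, $\nabla H=0$ on $\iota Q$. Let $\Delta(X)$ be the squared distance from $X$ to the convex set $\iota Q$. Taylor's theorem gives a constant $C_J$, which may depend on $J$, such that $|H|\le C_J\Delta$ and $\norm{\nabla H}_2\le C_J\sqrt\Delta$ on $\Omega'$. The gradient of $\Delta$ is $2$-Lipschitz and has norm $2\sqrt\Delta$.

For $\kappa>0$, choose a smooth $\varphi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\kappa,\infty)$, and satisfies $|t\varphi'(t)|\le\kappa$ and $|t^2\varphi''(t)|\le\kappa$. For example, take $\varphi(t)=\psi(\lambda\log(t/\kappa))$, where $\psi$ decreases smoothly from $1$ on $(-\infty,-1]$ to $0$ on $[0,\infty)$ and $\lambda>0$ is small. Put $J_3=J_2-\varphi(\Delta)H$. Its gradient is Lipschitz, and $|J_3-J_2|\le C_J\kappa$. Almost everywhere, each entry of its Hessian differs from the corresponding entry of $(1-\varphi(\Delta))\nabla^2J_2+\varphi(\Delta)\nabla^2J_0$ by at most
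\[
\bigl(4\Delta|\varphi''(\Delta)|+2|\varphi'(\Delta)|\bigr)C_J\Delta+4|\varphi'(\Delta)|C_J\Delta\le10C_J\kappa .
\]
Choose $\kappa$ with $10C_J\kappa\le1/W$. Then $|J_3-J_1|\le C/W$, the Hessian entries of $J_3$ are at most $C/W$ almost everywhere, and $J_3=J_0$ near $\iota Q$.

To restore admissibility, let $\Sigma(X)$ be the sum of the entries of $\pi X$. Every coefficient of this linear form is at least $c_0=\min_j\min\{q_j,1-q_j\}$. With the last constant $C$, put
\[
J_4=J_3+\frac{C}{c_0^2W}\Bigl(1+\max_{\Omega'}\Sigma^2-\Sigma^2\Bigr).
\]
Then $J_4\ge J_1\ge0$. The gradient of $J_4$ is Lipschitz and its Hessian entries are nonpositive almost everywhere, so $J_4$ is admissible on $\Omega'$. Fix $W$ so large that $J_4\le J_1+\varepsilon$. This choice does not depend on $J$. We now have
\[
E:=J_4(X^*)\ge1-2\varepsilon,\qquad\max_{z\in Q}J_4(\iota z)\le\rho+\varepsilon\le2E .
\]
By \eqref{eq:decomp}, there is also $\tau>0$ such that, for $X\in\Omega'$,
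\begin{equation}\label{eq:flat4}
J_4(X)=J_4(\iota\pi X)\qquad\text{whenever }\pi X\in Q\text{ and }\norm{\nu X}_\infty\le2\tau .
\end{equation}

\emph{Step 3: turning $(a,s)$ into an ordinary pair.} Since $(\delta\one,3\delta)\in Q$, \eqref{eq:concave} gives $J_4(\one,\one,0,3)\le2E/\delta$. By \eqref{eq:dr}, raising $a$ from $0$ to $1$ at this point adds at most $J_4(X^*)-J_4(\one,0,0,0)\le E$. Thus $J_4(\one,\one,1,3)\le3E/\delta$. Concavity in $s$ and nonnegativity at $s=M$ now give
\[
\partial_sJ_4(\one,\one,1,3)\ge-\frac{3E}{\delta(M-3)}=-\varepsilon E .
\]
By \eqref{eq:dr}, the same bound holds at every point with $s\le3$. Hence $J_5=J_4+\varepsilon E(a+s)$ is admissible, is nondecreasing in $s$ for $s\le3$, and still satisfies \eqref{eq:flat4}.

Let $\sigma:[0,\infty)\to[0,3]$ be concave, nondecreasing and continuously differentiable, with $\sigma(s)=s$ on $[0,2]$. Take an integer $n\ge\max\{2,1/\tau\}$. Add a pair of variables $(u_0,v_0)\in[0,1]^2$ with $q_0=1/n$, and define
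\[
J_*\bigl((u,u_0),(v,v_0)\bigr)=J_5\bigl(u,v,u_0,\sigma((n-1)v_0)\bigr).
\]
Its derivative in $v_0$ is a product of two nonnegative nonincreasing functions. Its other partial derivatives are nonincreasing because $\sigma$ is nondecreasing. So $J_*$ is admissible.

Suppose that its arguments satisfy the conditions in \eqref{eq:flat}. Then $u_0+(n-1)v_0=n\bar u_0\le1$, so $\sigma$ acts as the identity, and $u_0\le\bar u_0+\tau\le2\tau$. By \eqref{eq:flat4}, the value of $J_*$ is $J_5(\iota(\bar u,n\bar u_0))$. This value depends only on $(\bar u,\bar u_0)$ and is at most $\rho+\varepsilon+\varepsilon E$. Therefore $J_*$ is a test. Since $J_*(\one,0)\ge E$, we get $\cF\le(\rho+\varepsilon)/(1-2\varepsilon)+\varepsilon$. Together with $\cF\le1$, this gives $\rho\ge\cF-4\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\begin{proof}[Proof of part 1]
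Choose an integer $N\ge5$ such that $\varepsilon=1/N$ satisfies $\cF-6\varepsilon\ge\alpha$.

We first convert Lemma~\ref{lem:repair} into a distribution. Fix $\delta$ and $q$ as in Appendix~\ref{app:repair}. On the compact set $\Theta=Q\times Q\times[-W,W]^{k+1}$, consider the continuous functions
\[
(P,Z,A)\longmapsto J(\iota P)+\ip A{\beta_J(Z)}-(\cF-4\varepsilon)J(X^*),
\]
one for each admissible $J$ on $\Omega$. They form a convex cone in $C(\Theta)$. By Lemma~\ref{lem:repair}, each has a nonnegative maximum, so this cone is disjoint from the open convex cone of strictly negative functions. The Hahn--Banach theorem gives a continuous linear functional that is nonnegative on the first cone and negative on the second. By the Riesz representation theorem, after scaling it is a probability distribution of $(P,Z,A)$. Thus every admissible $J$ on $\Omega$ satisfies
\begin{equation}\label{eq:dual}
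(\cF-4\varepsilon)J(X^*)\le\E J(\iota P)+\E\ip A{\beta_J(Z)}.
\end{equation}

We use $N$ such distributions. Let $\delta_1=1/3$ and $\delta_{n+1}=\varepsilon/(M_n+1)<\delta_n$, where $M_n=3+3/(\varepsilon\delta_n)$. At scale $n\le N$, take $\delta=\delta_n$, and let $q$ list the numbers $\delta_n(1-\varepsilon)^{-j}$, $j\ge0$, that are smaller than $1$. Let $W$ be the largest of the $N$ constants from Lemma~\ref{lem:repair}. All these objects depend only on $\alpha$.

Fix $x,o\in[0,1]^d$, an admissible $f$, and a scale $n$. For each coordinate $i$, define an index $j(i)$, a factor $\lambda_i$ and a linear function $Y_i$ on $\Omega$ as follows.
\begin{itemize}
\item If $x_i\ge\delta_n$, let $q_{j(i)}$ be the largest entry of $q$ that is at most $x_i$. Put $\lambda_i=q_{j(i)}/x_i\in[1-\varepsilon,1]$ and $Y_i(X)=\lambda_io_iu_{j(i)}+(1-\lambda_io_i)v_{j(i)}$.
\item If $x_i\le\delta_{n+1}$, put $j(i)=k+1$, $\lambda_i=1-\varepsilon$ and $Y_i(X)=\lambda_i(o_ia+x_is)$. On $\Omega$ this is at most $(1-\varepsilon)(1+\varepsilon)\le1$.
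\item If $\delta_{n+1}<x_i<\delta_n$, put $j(i)=k+1$, $\lambda_i=0$ and $Y_i=0$. Call these coordinates omitted.
\end{itemize}
The map $Y:\Omega\to[0,1]^d$ has nonnegative coefficients, so $J=f\circ Y$ is admissible. For $Z\in Q$, the point $Y(\iota Z)$ lies in $[0,x]$ and does not depend on $o$. In all three cases, the derivative of $Y_i$ along $h_{j(i)}$ is $\lambda_i(o_i-x_i)$, and its derivatives along the other $h_j$ vanish. Also $Y(X^*)=\lambda\odot o$. Put
\[
p=Y(\iota P),\qquad z=Y(\iota Z),\qquad w_i=\lambda_iA_{j(i)} .
\]
This triple is measurable in $x$, depends on neither $f$ nor $o$, and has $\norm w_\infty\le W$. Inequality \eqref{eq:dual} becomes
\begin{equation}\label{eq:scale}
(\cF-4\varepsilon)f(\lambda\odot o)\le\E f(p)+\E\ip{w\odot\nabla f(z)}{o-x}.
\end{equation}

Let $o^n$ be $o$ with the omitted coordinates set to zero. Since $(1-\varepsilon)o^n\le\lambda\odot o\le o^n$, \eqref{eq:concave} gives $f(\lambda\odot o)\ge(1-\varepsilon)f(o^n)$. The omitted sets of different scales are disjoint, so \eqref{eq:split} with the nonpositive increments $o^n-o$ gives $\sum_{n=1}^Nf(o^n)\ge(N-1)f(o)$. The rule draws $n$ uniformly from $\{1,\dots,N\}$ and returns the triple of that scale. Averaging \eqref{eq:scale} proves \eqref{eq:rule} with coefficient $(\cF-4\varepsilon)(1-\varepsilon)^2\ge\cF-6\varepsilon\ge\alpha$. The regret bound follows from Lemma~\ref{lem:reduction}.
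\end{proof}

\begin{proof}[Proof of part 2]
Take a test with $J(\one,0)=1$ and ratio $\rho<\alpha$. Let $n$ be a large integer such that every $q_jn$ is an integer, and put $d=kn$. Split the coordinates into $k$ blocks of size $n$. Let $\bar u_j(y)$ be the mean of $y$ on block $j$, and put $\K=\{y\in[0,1]^d:\bar u(y)\le q\}$. In block $j$, mark a uniformly random set of $q_jn$ coordinates. Let $u_j(y)$ and $v_j(y)$ be the means of $y$ on the marked and on the unmarked coordinates of that block, so that $\bar u=q\odot u+(\one-q)\odot v$. Define
\[
f(y)=J(u(y),v(y)),\qquad f_0(y)=J(\bar u(y),\bar u(y)).
\]
Both functions are admissible, and $f_0$ does not depend on the marks. The indicator vector of the marked set is feasible and has $f$-value $1$, so $\OPT\ge1$. Every partial derivative of $f$ is $O(1/d)$ and the diameter of $\K$ is at most $\sqrt d$, so we may take $DB\le C$ for a constant $C$.

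The region in \eqref{eq:flat} is convex and has nonempty interior, so the two sides of \eqref{eq:flat} also have equal gradients throughout it. Call $y\in\K$ \emph{typical} if $\norm{u(y)-v(y)}_\infty\le\tau$. At a typical point, $f$ and $f_0$ have the same gradient and the same value, and this value is at most $\rho$. By the inequality of \citet{Hoe}, the mean of $m$ samples drawn without replacement from a list of numbers in $[0,1]$ deviates from the mean of the list by more than $s$ with probability at most $2e^{-2ms^2}$. Since $u_j-\bar u_j=(1-q_j)(u_j-v_j)$, a fixed $y\in\K$ fails to be typical with probability at most $2ke^{-2cd}$, where
\[
c=\min\Bigl\{\frac{\alpha-\rho}2,\ \frac{\tau^2}k\min_jq_j(1-q_j)^2\Bigr\}.
\]

Fix the random choices of the algorithm and run it on $f_0$. Its queries and its output are at most $e^{cd}+1$ points of $\K$, and they do not depend on the marks. They are all typical except with probability at most $4ke^{-cd}$. When they are all typical, the run on $f$ is identical and its output has value at most $\rho$. Averaged over the marks and the random choices, the value of the output is therefore at most $\rho+4ke^{-cd}\max J$. For large $d$ this is at most $\alpha-c\le\alpha\OPT-c$, so the claimed bound holds for some choice of marks. For the online statement, run the learner on the constant sequence $f_t=f$ and return a uniformly chosen action.
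\end{proof}

\end{document}
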